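# CAN A MOMENT MEMORY ADAPT? THE EXACT PRICE OF UNKNOWN NOISE IN IN-CONTEXT REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much of the information in an attention memory is usable when the noise law is unknown? In linear regression with known noise, the complete degree-$P$ moments of the prompt lower the normalized risk from the least-squares value $\sigma^2$ to $1/J_P$, where $J_P$ is a polynomial Fisher information. We find the largest fraction of this saving that one measurable decoder can guarantee across noise laws. For fixed dimension $d$, fixed $P\ge3$, and growing context length, it is exactly $(1-(P-1)/d)_+$. We assume a known isotropic design law, and densities with all moments for the design, prior, and noise. We also compute the fraction for a memory of any degree $Q\ge P$. It equals one exactly when $Q\ge2P-2$. At $Q=P$, no decoder stays within a constant factor of $1/J_P$, whereas one more degree gives a factor of at most $1+4P/d^2$ when $d^2\ge4P$. The optimal fraction is attained by Efron–Morris shrinkage of the memory's own fluctuations. The matching lower bound embeds a Gaussian regression problem in the moments that the memory omits.

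## 1 INTRODUCTION

An in-context learner is rarely told the noise law of its prompt. It must infer both the task and the right way to weigh the evidence. With the raw records, the second job is asymptotically free (Bickel, 1982). We ask: *is it still free after the prompt has been compressed?*

Anonymous (2026) showed that the complete degree-$P$ moments of a prompt of length $N$ support optimal risk $d/(J_PN)+o(N^{-1})$. That paper treats the noise law as known and names adaptation as a next question. Its decoder has coefficients that depend on noise moments up to order $2P-2$, but the memory stores moments only up to order $P$. For the Gram matrix these orders agree. For every higher degree they do not.

We show that the known-noise law cannot be extended to unknown noise, and we compute exactly how much of it survives. A degree-four memory in dimension four can guarantee one quarter of the known-noise saving. In dimension at most three it can guarantee no positive fraction.

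A positive fraction is possible because the missing moments determine the *covariance* of the stored ones. The memory contains several asymptotically independent copies of one Gaussian fluctuation, and these copies reveal part of that covariance. Extra degrees supply more copies, through coordinates that are ancillary when the noise is known.

The main work is the converse. The unknown covariance has Hankel structure and shares its parameters with other coordinates of the memory, so a decoder might hope to beat generic shrinkage. We construct Gaussian mixtures on which none of this structure helps.

## 2 RELATED WORK

**Moment memories.** Anonymous (2026) proves the known-noise law and relates it to linear attention, extending Vladymyrov et al. (2024). We borrow that paper's orthogonal design coordinates, pilot estimator, and argument for a total-variation central limit theorem. Polynomial Fisher information is older (Jarrett, 1984).

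**Adaptive regression.** Newey (1988) and Im & Schmidt (2008) improve least squares with higher residual moments, estimating the weights from the raw sample. The sufficiency of degree $2P-2$ is this classical plug-in idea. Cocci & Plagborg-Møller (2021) study worst-case inference when correlations between moments are unavailable. Kline (2026) shrinks overidentifying moments to correct misspecification. We know of no earlier determination of the adaptive risk of a moment memory.

**Shrinkage.** Our criterion is the relative saving of Efron & Morris (1973). In the Gaussian limit, our decoders are the matrix version of James–Stein shrinkage (Efron & Morris, 1972) and the covariance adjustment of Rao (1967). Stein (1966) used shrinkage similarly to recover inter-block information. Lemma 4.3 belongs to this tradition, and we do not claim it as new. Our contribution is to identify the Gaussian problem that a moment memory contains and to prove that no decoder can do better than that problem allows.

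## 3 SAVINGS RETAINED UNDER UNKNOWN NOISE

### 3.1 Task, risk, and guaranteed savings

The prompt consists of $N$ records $(X_i,Y_i)$ with $Y_i=X_i^\top W+\varepsilon_i$. The task $W$, the i.i.d. covariates, and the i.i.d. errors are independent. Throughout, $d$ is fixed and we assume the following.

- The prior $\pi$ of $W\in\mathbb R^d$ has a density and all moments.
- The design has a density and all moments, with $\mathbb EX=0$ and $\mathbb EXX^\top=I_d$.
- The noise density $f$ belongs to the class $\mathcal F$ of everywhere-positive densities with mean zero and all moments.

Write $\mu_b=\mathbb E\varepsilon^b$ and $\sigma^2=\mu_2$. An overline denotes an average over the prompt.

The degree-$Q$ memory consists of the averages of all monomials in $(X,Y)$ of total degree at most $Q$. A *degree-$Q$ decoder* is a sequence $\widehat W_N$ of measurable functions of this memory. It may depend on $\pi$ and the design law, but not on $f$. Its normalized risk is

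$$C(f)=\limsup_{N\to\infty}\frac Nd\,\mathbb E\|\widehat W_N-W\|^2 .$$

Define

$$1/J_P=\min\{\mathbb Eg(\varepsilon)^2:\ g\text{ a polynomial},\ \deg g\le P-1,\ \mathbb Eg'(\varepsilon)=1\}.\tag{1}$$

Equivalently, $J_P=a^\top B^{-1}a$, where $B$ is the $L^2(f)$ Gram matrix of any basis of these polynomials and $a$ lists their mean derivatives. In particular, $1/J_2=\sigma^2$. For known $f$ and a continuous positive prior, $1/J_P$ is the optimal normalized risk at degree $P$ (Anonymous, 2026, Theorem 3.1).

A decoder *guarantees the fraction $\eta\in[0,1]$ at level $P$* on a class of densities if

$$C(f)\le\sigma^2-\eta\,(\sigma^2-1/J_P)\quad\text{for every }f\text{ in the class}.\tag{2}$$

The limit in $N$ is taken separately for each $f$. No uniformity or regularity is required of the decoder.

### 3.2 An exact law of adaptation

For $3\le P\le Q$, put

$$m=P-1,\qquad r=Q-m,\qquad u=2P-2-Q=m-r,\qquad n=\binom{d+r}{d}-1 .$$

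**Theorem 3.1 (The price of unknown noise).** *If $Q\ge2P-2$, some degree-$Q$ decoder has $C(f)=1/J_P$ on $\mathcal F$. If $P\le Q<2P-2$, the largest fraction that a degree-$Q$ decoder can guarantee at level $P$ on $\mathcal F$ is*

$$\eta^*=\Big(1-\frac{u+1}{n}\Big)_+ .$$

*One decoder has $C(f)=\eta^*/J_P+(1-\eta^*)/J_{r+1}$ for every $f\in\mathcal F$. No larger fraction can be guaranteed even on centered finite Gaussian mixtures. For $Q=P$,*

$$\eta^*=\Big(1-\frac{P-1}{d}\Big)_+ .$$

**Why the formula has this form.** The optimal weights involve $u$ moments that the memory lacks. There are $n$ nonconstant design polynomials whose products with $1,\varepsilon,\dots,\varepsilon^m$ fit in the memory, and each supplies one Gaussian sample with the relevant covariance. In the hardest case, the top missing moment acts as an unknown scale and costs two samples. The other $u-1$ act as regression coefficients and cost one sample each.

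### 3.3 When the noise is known to be symmetric

The constant design polynomial supplies no sample above, because the center of $\overline{\varepsilon^m}$ is unknown. Symmetry reveals that center for odd $m$. It also removes the odd missing moments.

**Theorem 3.2 (Symmetric noise).** *Let $P\ge4$ be even and $P\le Q<2P-2$. On the even densities in $\mathcal F$, the largest fraction that a degree-$Q$ decoder can guarantee at level $P$ is*

$$\Big(1-\frac{\lceil u/2\rceil+1}{n+1}\Big)_+ .$$

Table 1: **Exact guaranteed fractions at level $P=4$.**

| Memory and noise class | $d=1$ | $d=2$ | $d=4$ | $d=8$ |
|---|---|---|---|---|
| $Q=4$, all of $\mathcal F$ | 0 | 0 | 1/4 | 5/8 |
| $Q=4$, symmetric | 0 | 1/3 | 3/5 | 7/9 |
| $Q=5$, all of $\mathcal F$ | 0 | 3/5 | 6/7 | 21/22 |
| $Q=6$, all of $\mathcal F$ | 1 | 1 | 1 | 1 |

### 3.4 Unknown noise can cost an unbounded factor

A large fraction of the saving need not give risk comparable to $1/J_P$, which can be very small.

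**Theorem 3.3 (Risk ratios).** *Let $P\ge3$.*

1. *In every dimension, every degree-$P$ decoder has $\sup_{f\in\mathcal F}J_PC(f)=\infty$.*
2. *If $P<Q<2P-2$ and $n-d\ge u+2$, some degree-$Q$ decoder has*
$$J_PC(f)=1+\frac{u}{n-d-u-1}\quad\text{for every }f\in\mathcal F .$$

For $Q=P+1$ and $P\ge4$, we have $u=P-3$ and $n-d=d(d+1)/2$. The ratio is then at most $1+4P/d^2$ when $d^2\ge4P$. For $P=3$ and $Q=4$, Theorem 3.1 gives ratio one.

The laws used in these converses are nearly discrete. Exact adaptation, however, already fails arbitrarily close to the standard Gaussian density $\varphi$.

**Proposition 3.4 (Two near-Gaussian laws).** *For $P\ge3$ and $0<\delta<1$, there are smooth $f_0,f_1\in\mathcal F$ with $|f_i/\varphi-1|\le\delta$ such that every degree-$P$ decoder has $C(f_i)>1/J_P(f_i)$ for at least one $i$.*

## 4 THE ADAPTATION BOUNDARY AND HOW TO REACH IT

### 4.1 What the decoder observes

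Let $q_0=1,q_1=x_1,\dots,q_d=x_d,q_{d+1},\dots$ be orthonormal polynomials for the design, in order of nondecreasing degree $|\nu|=\deg q_\nu$. Thus $|\nu|\le r$ exactly when $\nu\le n$.

Let $G_0,G_1,\dots$ be independent centered Gaussian linear functionals on polynomials in a variable $e$. The covariance of $G_\nu(p)$ and $G_\nu(\tilde p)$ is $\mathbb E[p(\varepsilon)\tilde p(\varepsilon)]$ for $\nu\ge1$, and $\operatorname{Cov}(p(\varepsilon),\tilde p(\varepsilon))$ for $\nu=0$. Define

$$\xi=(G_j(e))_{1\le j\le d},\qquad O_{\nu b}=G_\nu(e^b)-b\mu_{b-1}\xi_\nu\mathbf 1\{1\le\nu\le d\}.\tag{3}$$

The array $O$ has all indices with $|\nu|+b\le Q$, except $(0,0),(1,1),\dots,(d,1)$. The vector $\xi$ is the limiting error of least squares, and $O$ is the limiting fluctuation of its residual moments. A decoder improves on least squares by predicting $\xi$ from $O$.

**Lemma 4.1 (Rational rules are attainable).** *Let $\phi=F_1/F_0$, where $F_1$ is an $\mathbb R^d$-valued polynomial and $F_0$ a scalar polynomial in $(O_{\nu b})_{\nu\ge1}$ and $\mu=(\mu_2,\dots,\mu_Q)$. There is a degree-$Q$ decoder with*

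$$d\,C(f)=\mathbb E\|\xi-\phi(O,\mu)\|^2$$

*for every $f\in\mathcal F$ under which $F_0>0$ almost surely and $\phi\in L^2$. On even densities, $\phi$ may also use $O_{0b}$ for odd $b$.*

The proof is in Appendix A.

### 4.2 A matched shrinkage decoder

For $2\le a,b\le m$, set

$$p_b(e)=e^b-b\mu_{b-1}e-\mu_b,\qquad c_b=\mathbb E[\varepsilon p_b(\varepsilon)],\qquad\Sigma_{ab}=\mathbb E[p_a(\varepsilon)p_b(\varepsilon)].$$

The $p_b$ span the polynomials of degree at most $m$ with zero mean and zero mean derivative. Hence (1) gives $\sigma^2-1/J_P=c^\top\Sigma^{-1}c$.

The matrix $V=(G_\nu(p_b))_{1\le\nu\le n,\,2\le b\le m}$ is a polynomial in $(O,\mu)$ and has independent $\mathcal N(0,\Sigma)$ rows. Split its columns into $K=\{2,\dots,r\}$, possibly empty, and $U=\{r+1,\dots,m\}$. Since $r+m=Q$, the vector $c$ and the blocks $\Sigma_{KK},\Sigma_{KU}$ are polynomials in $\mu$. Therefore

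$$\widetilde V=V_U-V_K\Sigma_{KK}^{-1}\Sigma_{KU},\qquad\tilde c=c_U-\Sigma_{UK}\Sigma_{KK}^{-1}c_K,\qquad\phi_0=V_K\Sigma_{KK}^{-1}c_K$$

are rational in $(O,\mu)$. The row covariance $\widetilde\Sigma$ of $\widetilde V$ is a $u\times u$ matrix that depends on the missing moments.

*Proof of attainment in Theorems 3.1–3.3.* Put $\zeta=(G_\nu(e))_{1\le\nu\le n}$, whose first $d$ entries are $\xi$. Gaussian regression gives

$$\zeta=\phi_0+\widetilde V\widetilde\Sigma^{-1}\tilde c+J_P^{-1/2}Z,\qquad g:=\tilde c^\top\widetilde\Sigma^{-1}\tilde c=\frac1{J_{r+1}}-\frac1{J_P},\tag{4}$$

where $Z$ is standard Gaussian and independent of $V$. If $Q=2P-2$, then $U$ is empty and the first $d$ entries of $\phi_0$ give $C=1/J_P$. Larger memories contain this one.

Now let $u\ge1$ and $\kappa=(n-u-1)_+$. Use the first $d$ entries of

$$\phi_0+\kappa\,\widetilde V(\widetilde V^\top\widetilde V)^{-1}\tilde c,\tag{5}$$

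omitting the second term if $\kappa=0$. For $\kappa>0$, the inverse-Wishart mean is $\mathbb E(\widetilde V^\top\widetilde V)^{-1}=\widetilde\Sigma^{-1}/\kappa$. Thus

$$\mathbb E\big\|\widetilde V\{\widetilde\Sigma^{-1}-\kappa(\widetilde V^\top\widetilde V)^{-1}\}\tilde c\big\|^2=(n-2\kappa+\kappa)g .$$

The rows are exchangeable, so each entry has risk $1/J_P+(1-\kappa/n)g$. This also holds for $\kappa=0$. Since $\kappa/n=\eta^*$, Lemma 4.1 gives the risk in Theorem 3.1. It satisfies (2) because $1/J_{r+1}\le\sigma^2$.

For even $f$, the even-indexed $p_b$ are orthogonal to $e$ and to the odd-indexed $p_b$, so they can be dropped. Then $U$ has $\lceil u/2\rceil$ elements. The row $\nu=0$ is now available and has the same law as the others. The same calculation gives the fraction in Theorem 3.2.

For Theorem 3.3(2), note that $\zeta_\nu=O_{\nu1}$ is observed for $d<\nu\le n$. Regress $\zeta-\phi_0$ on $\widetilde V$ over these rows, and use the fit to predict the first $d$ entries. By (4), the coefficient error is centered and independent of those $d$ rows, with covariance $\widetilde\Sigma^{-1}/\{J_P(n-d-u-1)\}$. It adds $u/\{J_P(n-d-u-1)\}$ to the risk $1/J_P$ of each entry. Lemma 4.1 applies again. ∎

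### 4.3 A regression problem inside the missing moments

Fix integers $n'\ge d$ and $k\ge0$, and a number $\gamma>0$. Let $A\in\mathbb R^{n'\times k}$, $\xi\in\mathbb R^d$, and $Z\in\mathbb R^{n'}$ have independent standard Gaussian entries. For $\theta=(\beta,\tau)\in\mathbb R^k\times(0,\infty)$, consider predicting $\xi$ from $A$ and

$$y=A\beta+\gamma\binom{\xi}{0}+\tau Z.\tag{6}$$

Let $\mathsf S_\theta$ be the law of $(\xi;A,y)$. With $\theta$ known, the optimal risk per coordinate is $v_\theta=\tau^2/(\gamma^2+\tau^2)$.

For a finite measure $\mathsf P$ on pairs of a target $x$ and an observation $o$, write

$$\mathcal R(\mathsf P)=\inf_\phi\int\|x-\phi(o)\|^2\,d\mathsf P .$$

**Proposition 4.2 (Embedding).** *Let $u\ge1$ and $(n',k)=(n,u-1)$. Suppose a degree-$Q$ decoder has $C(f)\le a_1\sigma^2+a_2/J_P$ for all centered finite Gaussian mixtures, where $a_1,a_2\ge0$ are constants. Then, for every $\gamma>0$ and every finite measure $\lambda$,*

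$$\mathcal R\Big(\int\mathsf S_\theta\,d\lambda\Big)\le d\int(a_1+a_2v_\theta)\,d\lambda.\tag{7}$$

*If $P$ is even and the hypothesis is assumed only for even mixtures, then (7) holds with $(n',k)=(n+1,\lceil u/2\rceil-1)$.*

**Lemma 4.3 (Gaussian savings bound).** *If (7) holds with $(a_1,a_2)=(1-\eta,\eta)$ for all $\gamma$ and $\lambda$, then $\eta\le(1-(k+2)/n')_+$.*

These two statements give the converses in Theorems 3.1 and 3.2.

**Proof structure.** We perturb the $m$-point Gauss–Hermite quadrature law, on whose support the $m$th Hermite polynomial vanishes. Tiny changes in the missing moments then move the regression of that polynomial on the lower ones through many standard errors, while the lower covariances barely change. Very large higher moments make all higher powers uninformative. Finally, randomizing $\mu_m$ hides the row $\nu=0$. Appendices B–D give the details and the remaining converses.

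### 4.4 Consequences for attention

In common-source affine attention, all tokens attend linearly to the same demonstrations, without positions, causal masks, or source nonlinearities. At any finite depth and width, its prediction depends on the demonstrations only through $N$ and the first two empirical moments of their input tokens (Anonymous, 2026, Theorem 4.1).

**Corollary 4.4 (Polynomial token features).** *Embed each record by polynomials of degree at most $D\ge2$, and apply common-source affine attention with weights that do not depend on $f$. The converses above, with $Q=2D$, apply to its normalized risk for predicting $X_q^\top W$ at an independent query from the design law. In particular, this risk exceeds $1/J_{D+2}$ for some $f\in\mathcal F$.*

*Proof.* The prediction is a function of the degree-$2D$ memory and $X_q$. Projecting it onto linear functions of $X_q$ cannot increase its risk, and the resulting coefficient vector is a decoder. For the last claim, take $P=D+2$ in Theorem 3.1. ∎

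The degree-$2D$ memory thus holds information $J_{2D}$, but the highest level that it can fully guarantee is $J_{D+1}$.

## 5 DISCUSSION

A memory has to retain both the evidence and the means of weighting it. For complete moments, doing both without loss requires almost twice the degree. Below that degree, the guaranteed saving is set by two counts: the missing moments and the available copies of their fluctuation.

**Scope and next questions.** Dimension, degrees, and noise law are fixed before $N\to\infty$. A guaranteed fraction of zero does not exclude gains at particular laws or lower levels. Narrower noise classes may permit larger fractions, and the log-concave case is open. The attaining rules are decoders of the memory; we do not claim that a fixed attention network implements them.

## A RESIDUAL MOMENTS AND ATTAINMENT

For $|\nu|+b\le Q$ and $(\nu,b)\ne(0,0)$, define

$$T_{\nu b}=\sqrt N\big\{\overline{q_\nu(X)\varepsilon^b}-\mu_b\mathbf 1_{\nu=0}\big\},\qquad M_{\nu b}(w)=\overline{q_\nu(X)(Y-X^\top w)^b}.$$

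The array $T$ is a normalized i.i.d. sum, independent of $W$, with the covariance of $(G_\nu(e^b))$. For any given $w$, the array $M(w)$ and the memory determine each other.

Put $s=\sqrt N(w-W)$ and expand $(\varepsilon-X^\top s/\sqrt N)^b$. The average of a polynomial in $(X,\varepsilon)$ of degree at most $Q$ is its mean plus $N^{-1/2}$ times a linear form in $T$. Therefore

$$\sqrt N\{M_{\nu b}(w)-\mu_b\mathbf 1_{\nu=0}\}=T_{\nu b}-b\mu_{b-1}s_\nu\mathbf 1\{1\le\nu\le d\}+N^{-1/2}\rho_{\nu b}(T,s,N^{-1/2}),\tag{8}$$

where $\rho_{\nu b}$ is a polynomial whose coefficients do not depend on $N$.

*Proof of Lemma 4.1.* Let $S=\overline{XX^\top}$ and $\tilde w=(2I-S)\overline{XY}$. Then

$$\tilde w-W=-(S-I)^2W+(2I-S)\overline{X\varepsilon}.$$

Centered polynomial averages are $O(N^{-1/2})$ in every $L^p$ with $p<\infty$. Hence $s=\sqrt N(\tilde w-W)$ equals $(T_{j1})_{1\le j\le d}+O_{L^p}(N^{-1/2})$.

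Set $\hat\mu_b=M_{0b}(\tilde w)$, and set $\widehat O_{\nu b}=\sqrt NM_{\nu b}(\tilde w)$ for the coordinates that $\phi$ uses. These coordinates need no centering, since either $\nu\ge1$ or $\mu_b=0$. By (8),

$$(s,\widehat O,\hat\mu)=(\xi_N,O_N,\mu)+O_{L^p}(N^{-1/2}),\tag{9}$$

where $(\xi_N,O_N)$ is given by (3) with $T$ in place of $G$.

Choose a smooth $\omega:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1]$ and equals one on $[2,\infty)$. Define

$$\phi_N=\omega(F_0\log N)\,F_1/F_0,\qquad\widehat W_N=\tilde w-N^{-1/2}\phi_N(\widehat O,\hat\mu).$$

The scaled loss is $\|s-\phi_N(\widehat O,\hat\mu)\|^2$. As a function of $(s,\widehat O,\hat\mu)$, its derivatives through order three are bounded by a fixed power of $\log N$ times a fixed polynomial.

By the mean value theorem and Hölder's inequality, dropping the remainder in (9) changes the expected loss by $N^{-1/2}(\log N)^{O(1)}$. Lindeberg's replacement of the $N$ summands by Gaussians has an error of the same order. The scaled risk is thus $\mathbb E\|\xi-\phi_N(O,\mu)\|^2+o(1)$. Finally, $\phi_N\to\phi$ almost surely and $\|\phi_N\|\le\|\phi\|$, so dominated convergence applies. ∎

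## B TRANSFER TO ALL MEASURABLE DECODERS

Let $\mathcal R_L$ denote $\mathcal R$ with its loss capped at $L$. Both are unchanged by a bijection of the observation or by adjoining an independent variable to it.

**Lemma B.1.** *As $L\to\infty$, $\mathcal R_L\uparrow\mathcal R$. Moreover, $\mathcal R$ is lower semicontinuous in total variation.*

*Proof.* Condition on the observation and take near-minimizers $a_L$ of $\mathbb E[\|x-a\|^2\wedge L]$. Along a subsequence, they converge or escape to infinity. In either case, Fatou's lemma bounds the limit of the infima below by $\inf_a\mathbb E\|x-a\|^2$. Integrating over the observation by monotone convergence proves the first claim. Each $\mathcal R_L$ is $L$-Lipschitz in the total-variation norm, so their supremum is lower semicontinuous. ∎

**Lemma B.2.** *Let finitely many $f_\theta\in\mathcal F$ share their moments through order $Q$, and let $\lambda_\theta>0$. Put $\mathsf P=\sum_\theta\lambda_\theta\,\mathrm{Law}_{f_\theta}(\xi;O)$, and obtain $\mathsf P^-$ by deleting $O_{0m}$. Every degree-$Q$ decoder satisfies the following.*

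1. *$d\sum_\theta\lambda_\theta C(f_\theta)\ge\mathcal R(\mathsf P)$.*
2. *Suppose $f_\theta^+\in\mathcal F$ has the same moments through order $Q$, except that $\mu_m$ is increased by a common $h>0$. With $f_{\theta,z}=(1-z)f_\theta+zf_\theta^+$,*
$$\lim_{\epsilon\downarrow0}\ d\sum_\theta\lambda_\theta\sup_{0\le z\le\epsilon}C(f_{\theta,z})\ge\mathcal R(\mathsf P^-).$$

*Proof.* **A strong limit.** Prokhorov's theorem states that normalized sums of centered i.i.d. vectors with finite nonsingular covariance converge to their Gaussian limit in total variation, provided some partial sum has an absolutely continuous component (Bally & Caramellino, 2016, Theorem 2.2).

We verify this for $T$ as in Anonymous (2026). Let $v$ list the nonconstant polynomials $q_\nu(x)e^b$. No nontrivial combination of them is constant. Hence their covariance is nonsingular, and the ranges of the derivative of $v$ at finitely many suitable points span the output space. The polynomial map $(z_i)\mapsto\sum_iv(z_i)$ then has full rank at one tuple, and so almost everywhere. Such a map sends densities to densities.

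Let $\hat w$ be least squares, let $s=\sqrt N(\hat w-W)$, and let $\widehat O$ be the left side of (8) at $w=\hat w$, on the indices of $O$. We have $s=S^{-1}(T_{j1})_{1\le j\le d}$, and $S-I$ is $N^{-1/2}$ times a linear function of $T$. Thus $(s,\widehat O)=\Psi_N(T)$. By (8), $\Psi_N$ converges in $C^1$ on compact sets to the linear bijection in (3).

On each ball, $\Psi_N$ is eventually a diffeomorphism onto its image. The change-of-variables formula and Scheffé's lemma, applied to the Gaussian limit of $T$, now give

$$\mathrm{Law}(W,s,\widehat O)\longrightarrow\pi\otimes\mathrm{Law}(\xi,O)\quad\text{in total variation}.\tag{10}$$

Translations of the density of $\pi$ are continuous in $L^1$. So (10) remains true with $\hat w=W+s/\sqrt N$ in place of $W$.

**Part 1.** The normal equations give $M_{j1}(\hat w)=0$ for $1\le j\le d$. The centering constants are common to all $\theta$, so $(\hat w,\widehat O)$ determines the memory through one map. Hence

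$$\sqrt N(\widehat W_N-W)=s-\phi_N(\hat w,\widehat O)$$

for a function $\phi_N$ that does not depend on $\theta$. In the limit, $\hat w$ is independent of the other variables and has law $\pi$ for every $\theta$. Lemma B.1 proves the claim.

**Part 2.** Draw $z$ uniformly from $[0,\epsilon]$, independently of $W$, and center $\widehat O$ with the moments of $f_{\theta,z}$. Only the centering of $\widehat O_{0m}$ involves $z$. The memory is determined by $\hat w$, the other coordinates of $\widehat O$, and

$$M_{0m}(\hat w)=\mu_m+hz+N^{-1/2}\widehat O_{0m}.$$

The Gaussian limit under $f_{\theta,z}$ has a nonsingular covariance that is continuous in $z$. By (10) and dominated convergence, the law of $(W,z,s,\widehat O)$ is within $\epsilon'+o(1)$ in total variation of

$$\pi\otimes\mathrm{Unif}[0,\epsilon]\otimes\mathrm{Law}_{f_\theta}(\xi,O),$$

where $\epsilon'\to0$ as $\epsilon\to0$.

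Apply continuity of translations to both $W$ and $\mu_m+hz$. Up to the same error, $(\hat w,M_{0m}(\hat w))$ is independent of $(s,\widehat O)$, with a law that does not depend on $\theta$. Consequently,

$$\liminf_N\sum_\theta\lambda_\theta\,\mathbb E\big[N\|\widehat W_N-W\|^2\wedge L\big]\ge\mathcal R_L(\mathsf P^-)-L\epsilon'\sum_\theta\lambda_\theta .$$

The loss is bounded, so the reverse Fatou lemma in $z$ bounds the left side by $d\sum_\theta\lambda_\theta\sup_{z\le\epsilon}C(f_{\theta,z})$. Let $\epsilon\to0$ and then $L\to\infty$. ∎

## C THE LEAST FAVORABLE NOISE LAWS

*Proof of Proposition 4.2.* It suffices to treat finitely supported $\lambda$. Indeed, approximate $\theta$ pointwise by finitely valued functions of $\theta$. The mixtures converge in total variation, the right side of (7) converges, and Lemma B.1 applies.

**Prescribing the moments.** Let $H_j$ be the orthonormal Hermite polynomials for $\varphi$. For $\theta=(\beta,\tau)$, put

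$$\alpha=(\alpha_0,\dots,\alpha_{m-1})=(0,\gamma,0,\dots,0,\beta),$$

with $\beta$ in the $u-1$ positions $r+1,\dots,m-1$. For $\delta>0$ and $R>1$, define a linear functional $\Lambda$ by

$$\begin{aligned}
&\Lambda[H_j]=\mathbf 1_{j=0},\qquad\Lambda[H_mH_j]=\delta\alpha_j&&(0\le j<m),\\
&\Lambda[H_m^2]=\delta^2(\|\alpha\|^2+\tau^2),\\
&\Lambda[e^{2j-1}]=0,\qquad\Lambda[e^{2j}]=R^{3^j}&&(m<j\le Q).
\end{aligned}$$

The list contains one polynomial of each degree from $0$ to $2Q$, so $\Lambda$ is well defined up to that degree. We have $\Lambda[1]=1$ and $\Lambda[e]=0$. Through degree $Q=m+r$, only $\alpha_0,\dots,\alpha_r$ enter. These moments therefore do not depend on $\theta$.

Use the following basis, which is also independent of $\theta$:

$$\chi_j=H_j\quad(j<m),\qquad\chi_m=H_m/\delta,\qquad\chi_j=R^{-3^j/2}e^j\quad(m<j\le Q).$$

We claim that, as first $R\to\infty$ and then $\delta\to0$,

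$$(\Lambda[\chi_i\chi_j])_{0\le i,j\le Q}\longrightarrow\begin{pmatrix}I_m&\alpha\\\alpha^\top&\|\alpha\|^2+\tau^2\end{pmatrix}\oplus I_{Q-m},\qquad\Lambda[\chi_j']\longrightarrow\mathbf 1_{j=1}.\tag{11}$$

For $j>m$, every moment of order below $2j$ is $O(R^{3^{j-1}})=o(R^{3^j/2})$. This proves all assertions involving such $j$.

For $i,j<m$, expand $H_iH_j$ in the polynomials $H_l$ and $H_mH_l$ with $l<m$. Taking Gaussian expectations shows that the coefficient of $H_0$ is $\mathbf 1_{i=j}$. Hence $\Lambda[H_iH_j]=\mathbf 1_{i=j}+O(\delta)$. The remaining matrix entries hold by definition. The derivative claim for $j\le m$ is exact, because $H_j'=\sqrt jH_{j-1}$ and $m\ge2$.

**Realizing the moments.** The limit in (11) is positive definite. So is the Hankel matrix of $\Lambda$, for small $\delta$ and then large $R$. A sequence $\mu_0=1,\dots,\mu_{2Q}$ with positive definite Hankel matrix is the moment sequence of a finitely supported probability law (Curto & Fialkow, 1991).

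Apply this fact to $p\mapsto\Lambda[\exp(-\tfrac t2\partial^2)p]$, which remains positive definite for small $t>0$. Convolving the resulting law with $\mathcal N(0,t)$ gives a centered finite Gaussian mixture $f_\theta$ with moments $\Lambda$. Positive definiteness also survives a small common increase in $\mu_m$. This gives mixtures $f_\theta^+$ as in Lemma B.2.

Every $f_{\theta,z}$ is a centered finite Gaussian mixture, and $\sigma^2$ and $J_P$ are continuous in $z$. Lemma B.2(2) yields

$$\mathcal R(\mathsf P^-)\le d\sum_\theta\lambda_\theta\{a_1\sigma^2(f_\theta)+a_2/J_P(f_\theta)\}.\tag{12}$$

The inverse of the first block in (11) has upper-left corner $I_m+\alpha\alpha^\top/\tau^2$. Thus $\sigma^2\to1$ and $J_P\to1+\gamma^2/\tau^2=1/v_\theta$. The right side of (12) tends to that of (7).

**Identifying the observation.** A linear bijection, common to all $\theta$, replaces $O_{\nu j}$ by

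$$G_\nu(\chi_j)-\Lambda[\chi_j']\,\xi_\nu\mathbf 1\{1\le\nu\le d\}.$$

It respects deletion of $O_{0m}$, because $\{\chi_j:j\ne m\}$ and $\{e^j:j\ne m\}$ have the same span.

By (11), these coordinates and $\xi$ converge in total variation to a nonsingular Gaussian law. In the limit, all the coordinates $G_\nu(\chi_j)$ with $j\ne m$ are independent standard Gaussians, and

$$G_\nu(\chi_m)=\gamma G_\nu(\chi_1)+\sum_{r<j<m}\alpha_jG_\nu(\chi_j)+\tau Z_\nu$$

with further independent standard Gaussians $Z_\nu$. Under $\mathsf P^-$, this coordinate is observed exactly for $1\le\nu\le n$.

For $1\le\nu\le d$, the term $G_\nu(\chi_1)$ is the target $\xi_\nu$. In every other row it is observed and can be subtracted. With $A=(G_\nu(\chi_j))_{1\le\nu\le n,\ r<j<m}$, we obtain (6). All remaining observations are independent of $(\xi,A,y)$ and have a law free of $\theta$. Lemma B.1 turns (12) into (7).

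**Symmetric noise.** Here $m$ is odd. Place $\beta$ only in the $\lceil u/2\rceil-1$ odd positions strictly between $r$ and $m$, and put zeros in the even positions. Then $\Lambda$ vanishes on odd polynomials, so $f_\theta$ can be symmetrized without changing its prescribed moments.

Use Lemma B.2(1) in place of Lemma B.2(2). The row $\nu=0$ is now retained. On indices $j\ge1$ it has the same limit as the other rows, since $\Lambda[\chi_j]\to0$. This gives (6) with $n+1$ rows. ∎

## D GAUSSIAN LOWER BOUNDS

*Proof of Lemma 4.3.* **Reduction to a score problem.** Reparametrize by $t^2=\gamma^2+\tau^2$, and put $\psi=(y-A\beta)/t^2$. Then $\mathbb E_\theta[\xi\mid A,y]=\gamma\psi_{1:d}$ and $1-v_\theta=\gamma^2/t^2$. Subtract $d\int v_\theta\,d\lambda$ from (7) and divide by $\gamma^2$:

$$\inf_\phi\int\mathbb E_\theta\|\psi_{1:d}-\phi(A,y)\|^2\,d\lambda\le d(1-\eta)\int t^{-2}\,d\lambda .$$

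Take $d\lambda=\mathcal N(0,B^2I_k)(d\beta)\;t\,dt$ on $1\le t\le t_*$, and let $\gamma\to0$. The law of $(\psi;A,y)$ converges in total variation to its law under $y=A\beta+tZ$. The rows of this model are exchangeable, so all $n'$ coordinates of $\psi$ have the same Bayes risk. By Lemma B.1,

$$\inf_\phi\int\mathbb E\|Z/t-\phi(A,A\beta+tZ)\|^2\,d\lambda\le n'(1-\eta)\log t_*.\tag{13}$$

Split the loss between the column space of $A$, of dimension $k'=\min(k,n')$, and its orthogonal complement, of dimension $\ell=n'-k'$.

**The column space.** Revealing $t$ can only reduce the risk. If $s_i$ are the nonzero singular values of $A$, the posterior variances of $Z$ in this space sum to

$$\sum_{i\le k'}\frac{B^2s_i^2}{t^2+B^2s_i^2}.$$

As $B\to\infty$, this part of (13) is therefore at least $k'\log t_*-o(1)$.

**The complement.** Suppose $\ell\ge1$. Divide the coordinate of $y$ along the $i$th left singular vector by $Bs_i$, for $i\le k'$. As $B\to\infty$, these coordinates converge in total variation to standard Gaussians independent of $t$, $A$, and the complementary part of $Z$. By Lemma B.1, the complementary part of (13) has lower limit at least

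$$\inf_\phi\int_1^{t_*}\mathbb E\|Z/t-\phi(tZ)\|^2\,t\,dt=\int_1^{t_*}\mathbb E\big[\|Z\|^2(1-w_t(Z))^2\big]\frac{dt}t.\tag{14}$$

Here $Z\sim\mathcal N(0,I_\ell)$. The equality holds because the posterior mean of $Z/t$ is $w_t(Z)Z/t$, where

$$w_t(Z)=\frac{\int_{1/t}^{t_*/t}\rho^{-1-\ell}\exp(-\|Z\|^2/2\rho^2)\,d\rho}{\int_{1/t}^{t_*/t}\rho^{1-\ell}\exp(-\|Z\|^2/2\rho^2)\,d\rho}.$$

Substitute $t=t_*^x$ with $0<x<1$, and let $t_*\to\infty$. Both ranges expand to $(0,\infty)$. The numerator has a finite limit, and the denominator diverges when $\ell\le2$. Evaluating the gamma integrals gives

$$w_t(Z)\longrightarrow(\ell-2)_+/\|Z\|^2 .$$

By Fatou's lemma, (14) divided by $\log t_*$ has lower limit at least

$$\mathbb E\Big[\|Z\|^2\Big(1-\frac{(\ell-2)_+}{\|Z\|^2}\Big)^2\Big]=\min(\ell,2).$$

Thus (13) gives $n'(1-\eta)\ge k'+\min(\ell,2)=\min(n',k+2)$. ∎

*Proof of Theorem 3.3(1).* Suppose $C(f)\le a_2/J_P$ on $\mathcal F$ for a finite $a_2$. Since $Q=P$, we have $n=d$ and $u\ge1$. Apply Proposition 4.2 with $a_1=0$, $\gamma=1$, and $\beta=0$. Give weight $\tau_0^{-2}$ to $\tau=\tau_0$ and weight one to $\tau=\tau_1$. The right side of (7) is at most $2da_2$.

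Under $\tau_i$, the vector $y$ has the $\mathcal N(0,(1+\tau_i^2)I_d)$ density $g_i$. The conditional mean of $\xi$ is $y/(1+\tau_i^2)$, and $A$ is uninformative. Minimizing pointwise in $y$ shows that

$$2da_2\ge\Big(\frac1{1+\tau_0^2}-\frac1{1+\tau_1^2}\Big)^2\int\frac{g_0g_1}{g_0+\tau_0^2g_1}\,\|y\|^2\,dy .$$

As $\tau_0\to0$, Fatou's lemma gives $2a_2\ge\tau_1^4/(1+\tau_1^2)$. This fails for large $\tau_1$. ∎

*Proof of Proposition 3.4.* The map $h\mapsto(\int e^b\varphi h)_{0\le b\le2m}$ sends $C_c^\infty(\mathbb R)$ onto $\mathbb R^{2m+1}$, because the functions $e^b\varphi$ are linearly independent. Hence every small perturbation of $\mu_2,\dots,\mu_{2m}$ from their Gaussian values is realized by a centered density $\varphi(1+h)$ with $|h|\le\delta$.

Change $\mu_P$ by the same small nonzero amount in both laws. Change $\mu_{2m}$ in $f_1$ only. Since $2m>P$, the laws share their first $P$ moments. They also share $c=(0,\dots,0,c_m)$, with $c_m\ne0$. Their matrices $\Sigma$ differ exactly in the last diagonal entry, so their vectors $\Sigma^{-1}c$ differ.

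For $Q=P$, we have $\mathbb E[\xi\mid O]=V\Sigma^{-1}c$, with conditional variance $1/J_P$ per coordinate. The two conditional means differ almost everywhere, and both laws of $O$ have positive densities. With unit weights, it follows that

$$\mathcal R(\mathsf P)>d\{1/J_P(f_0)+1/J_P(f_1)\}.$$

Lemma B.2(1) completes the proof. ∎
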